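# Primal simplex algorithms that solve the maximum flow problem in $\tilde O(n^{3/2}m^{1/2})$ pivots, and in $\tilde O(n^2)$ pivots for polynomially bounded capacity ratios

Claude

*Autonomous unpublished manuscript*

We give two deterministic pivot rules for the primal network simplex method on maximum flow problems with $n$ nodes, $m$ arcs, no parallel arcs and finite positive real capacities. The first never inspects a capacity or a flow value, and takes $O(n^2\log^4 n\,\log(n\rho))$ pivots, where $\rho$ is the ratio of the largest capacity to the smallest. The second is strongly polynomial and takes $O(n^{3/2}m^{1/2}\log^6 n)$ pivots. Both bounds include degenerate pivots and hold from any feasible basis. The second improves on the $nm$ bound of Goldfarb and Hao, for arbitrary capacities, once $m/n$ exceeds a fixed power of $\log n$. We do not improve the best known running time.

*Key words:* Network simplex method, pivot rules, maximum flow, strongly polynomial algorithms.

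## 1. Introduction

Goldfarb and Hao [10] showed that the primal simplex method solves a maximum flow problem in at most $nm$ pivots if the entering arc is always a candidate nearest to the source. Goldberg, Grigoriadis and Tarjan [7] implemented this rule in $O(nm\log n)$ time. Later work gave dual simplex rules with at most $2nm$ pivots [9] and a strongly polynomial primal rule for minimum cost flows [13]. We know of no subsequent improvement in the order of the $nm$ pivot bound.

More is known outside the simplex method. Maximum flows can be computed in $O(nm)$ time [11, 14], and in almost linear [3] or, with randomization, nearly linear [16] time for polynomially bounded integer capacities. Closest in form to our results is the algorithm of Cheriyan, Hagerup and Mehlhorn [5]. Its randomized version performs $\tilde O(n^{3/2}m^{1/2})$ operations on flow variables, where $\tilde O$ hides powers of $\log n$. However, it moves through preflows rather than feasible bases. Network flow polytopes have diameter at most $m+n-1$ [2], but that proof uses the target vertex and does not require the objective to improve along the path. The general pivot bounds of Kukharenko and Sanità [12] use a known optimal solution.

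In this paper we obtain the following bounds for networks without parallel arcs.

* Algorithm 1 takes $O(n^2\log^4 n\,\log(n\rho))$ pivots. Like the Goldfarb–Hao rule, it sees only the bases that it visits, so it cannot compute an optimum in advance and steer towards it.
* Algorithm 2 takes $O(n^2\sqrt{\mu}\,\log^6 n)$ pivots, where $\mu=1+\min\{m/n,\ \log_n\rho\}$. It reads capacities and flows, but only to decide which arcs may enter and when to restart. It computes no auxiliary flow.

On dense networks the worst-case number of pivots thus falls from order $n^3$ to $\tilde O(n^{5/2})$. It falls to $\tilde O(n^2)$ when $\rho$ is polynomial in $n$, and in that case $\Omega(n^2)$ pivots can be necessary under any rule. We obtain no improvement when $m=O(n)$.

Several of our ingredients are borrowed. Lemmas 1 and 2 adapt the label arguments of Goldfarb and Hao to weighted arcs. Nonuniform lengths were used for maximum flow by Goldberg and Rao [8], and multiplicative lengths by Garg and Könemann [6], among others. The tie-breaking problem in Section 4 is a version of the current-arc game of [4, 5, 11, 15]. Admitting arcs in order of decreasing capacity is an idea of [5], and charging work to arcs whose residual capacity has become abundant is an idea of Orlin [14]. Summing reciprocal distances in a topological order is a device used in [1]. The proofs below do not depend on these papers.

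Section 2 fixes notation. Section 3 introduces weighted labels and the rule for the entering arc, and Section 4 bounds the number of pivots made between restarts. The two algorithms are analyzed in Sections 5 and 6. Section 7 contains the lower bound and some remarks.

## 2. Preliminaries

Let $G=(N,A)$ be a connected directed graph with source $s$ and sink $t$, and let each arc $e$ have a finite capacity $c_e>0$. There are no loops or parallel arcs, although opposite arcs are allowed. Thus $n-1\le m<n^2$. We maximize the net flow $\operatorname{val}(x)$ out of $s$, subject to $0\le x_e\le c_e$ and conservation at all nodes other than $s$ and $t$.

The usual return arc from $t$ to $s$ is left unbounded, so it is always basic and we omit it. A *basis* then consists of a spanning forest with two trees, on node sets $S\ni s$ and $Z\ni t$, together with an assignment of each remaining arc $e$ to flow $0$ or $c_e$. All bases considered are feasible.

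An arc $e=(u,v)$ has two *darts*: $(u,v)$, with residual capacity $c_e-x_e$, and $(v,u)$, with residual capacity $x_e$. Darts of different arcs are regarded as different. We write $r(a)$ for the residual capacity of a dart $a$ and $\bar a$ for the other dart of its arc. Paths consist of darts. A nonbasic arc has exactly one dart of positive residual capacity, its *open* dart. A *candidate* is an open dart from $S$ to $Z$, and a basis is optimal if it has no candidate.

A pivot adds the arc of a candidate to the forest. The resulting spanning tree contains a unique $s$–$t$ path, the *pivot path*. The largest feasible amount $\delta\ge0$ is sent along this path, and the arc of some dart $a$ of the path that now has $r(a)=0$ leaves the basis. We call $a$ the *leaving dart*. Its reverse $\bar a$ becomes open. Ties for the leaving dart may be broken arbitrarily.

Let $\operatorname{gap}(x)$ be the maximum flow value minus $\operatorname{val}(x)$. Since a pivot changes the flow on each arc by at most $\delta$, we have:

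**Property 1.** *If $x'$ is obtained from $x$ by pivots, then $|x'_e-x_e|\le \operatorname{val}(x')-\operatorname{val}(x)\le\operatorname{gap}(x)$ for every arc $e$.*

The next property is the standard flow decomposition theorem.

**Property 2.** *Let $x^*$ be a maximum flow, with residual capacities $r^*$. Then $x^*-x$ is a sum of at most $m$ flows along simple $s$–$t$ paths and cycles, each of which uses every one of its arcs in the direction of $x^*-x$. The values of the paths add up to $\operatorname{gap}(x)$. If a path of value $\varphi$ contains the dart $a$, then $r(a)\ge\varphi$ and $r^*(\bar a)\ge\varphi$.*

Let $\beta(x)$ be the maximum, over all $s$–$t$ paths, of the smallest residual capacity on the path. By Property 2,

$$\beta(x)\le \operatorname{gap}(x)\le m\beta(x). \tag{1}$$

## 3. Pivoting with weighted labels

Our algorithms proceed in *phases*. In each phase a fixed set of arcs is *admitted*, and only these may enter the basis. Every arc $e$ has a *weight* $w_e$, which is reset to 1 when the phase begins.

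**Definition 1.** The graph $H$ consists of the following darts.

(i) For each admitted nonbasic arc $e$, its open dart, with length $w_e$.

(ii) For each basic arc $e$ that entered during the phase, the dart by which it last entered, with length $w_e$, and the reverse dart, with length $0$.

(iii) For each arc that has been basic throughout the phase, both darts, with length $0$.

The *label* $d(v)$ is the distance from $s$ to $v$ in $H$.

All labels are finite if there is an admitted candidate. Otherwise $d(t)=\infty$. Pivots are numbered from 1 within each phase, and a subscript $i$ refers to the moment just before pivot $i$.

**Definition 2.** Let $h$ be the smallest label in $Z$. A candidate $(u,v)$ of an admitted arc $e$ is *eligible* if $d(u)+w_e=d(v)=h$. The *count* of a node $u$ is the number of earlier pivots of the phase whose entering dart had tail $u$ at a time when $u$ had its present label. *Each pivot enters an eligible dart whose tail has the smallest count.*

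If there is an admitted candidate, then there is an eligible one: take the first dart to enter $Z$ on a shortest path to a node of $Z$ with label $h$.

**Definition 3.** A dart $(u,v)$ that enters on pivot $i$ is *fresh* on pivot $j\ge i$ if its arc has not left the basis on any of the pivots $i,\dots,j-1$ and $d_j(u)=d_i(u)$. If its arc leaves the basis while the dart is fresh, we say that the arc *flips*. In a *weighted* phase the weight of an arc is doubled whenever it flips. In an *unweighted* phase all weights remain 1.

**Lemma 1.** (a) *No label decreases during a phase.*

(b) *Suppose that the darts entering on pivots $i<j$ have the same head $v$, and that $d_i(v)=d_j(v)$. Then the dart $(u,v)$ entering on pivot $j$ was eligible on pivot $i$, and $d_i(u)=d_j(u)$.*

**Proof.** (a) A pivot first inserts into $H$ the reverse of the entering dart. This new dart leads from a larger label to a smaller one, so no distance changes. The pivot then deletes the leaving dart, and either deletes the reverse of the leaving dart or gives it a length at least as large as before. No distance decreases.

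(b) If $(u,v)$ had been inserted into $H$ on a pivot $k$ with $i\le k<j$, we would have $d_j(u)\ge d_k(u)>d_k(v)\ge d_i(v)=d_j(v)$, which is false. So it belonged to $H$ throughout, and its lengths satisfy $\ell_i\le\ell_j$. Then

$$d_i(v)\le d_i(u)+\ell_i\le d_j(u)+\ell_j=d_j(v)=d_i(v),$$

so $d_i(u)=d_j(u)$ and $\ell_i=\ell_j>0$. As $d_i(v)$ is the smallest label in $Z_i$, the node $u$ lies in $S_i$. A dart of $H$ from $S_i$ to $Z_i$ is an admitted candidate, and the equalities above make this one eligible. $\square$

**Lemma 2.** (a) *The pivot path never contains the reverse of a fresh dart. In particular, an arc that flips has moved from one of its bounds to the other.*

(b) *The fresh darts on the path of pivot $j$ have total weight at most $d_j(t)$.*

(c) *On successive entries of an arc, the label of the tail of the entering dart strictly increases.*

**Proof.** Let the dart $(u,v)$ of arc $e$ enter on pivot $i$ and be fresh on pivot $j$. Put $h=d_i(v)=d_j(u)+w_e$. Delete $e$ from the spanning tree formed on pivot $j$, and let $W_j$ be the component containing $v$. We claim that

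$$d_j(z)\ge h\quad\text{for all } z\in W_j. \tag{2}$$

This holds for $j=i$, because $W_i=Z_i$. Suppose that it holds for $j$ and that the dart is still fresh on pivot $j+1$, whose entering dart is $(u',v')$. Let $W$ be the component of $v$ when $e$ is deleted from the forest present just before pivot $j+1$. Then $W\subseteq W_j$, so all labels in $W$ are at least $h$. There are three cases.

* If neither $u'$ nor $v'$ is in $W$, then $W_{j+1}=W$.
* If $u'\in W$, then $W_{j+1}=W\cup Z_{j+1}$, and every label in $Z_{j+1}$ is at least $d_{j+1}(v')>d_{j+1}(u')\ge h$.
* If $v'\in W$, then $u\in Z_{j+1}$ and $d_{j+1}(u)<h\le d_{j+1}(v')$. This contradicts the choice of $v'$.

This proves (2). Since $h>0=d_j(s)$, we have $s\notin W_j$, which gives (a).

If $(u,v)$ is on the pivot path, then all later nodes of the path are in $W_j$. By (2), the tail of the next fresh dart, or $t$ if there is none, has label at least $d_j(u)+w_e$. Adding these inequalities gives (b).

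For (c), let $e$ next enter on pivot $k$. If it enters by $(v,u)$, then $d_k(v)\ge h>d_i(u)$. If it enters by $(u,v)$ and $d_k(u)=d_i(u)$, then it flipped when it left the basis. By (a) its open dart is then $(v,u)$, a contradiction. $\square$

By part (c), if $d(t)\le D$ on every pivot of a phase, then each arc enters at most $D$ times, and the phase has at most $mD$ pivots. In an unweighted phase we can always take $D=n-1$, which recovers the bound of Goldfarb and Hao.

## 4. The number of pivots in a phase

The tie-breaking rule allows us to replace $mD$ by roughly $nD$ plus the number of flips.

**Lemma 3.** *Suppose that $d(t)\le D\le 4n$ on every pivot of a phase, and that $f$ flips occur. Then the phase has $O((nD+f)\log^3 n)$ pivots.*

**Proof.** Let $K\le mD\le 4n^3$ be the number of pivots, and put $\lambda=1+\log_2(4n^3)$.

Call a pair $\sigma=(u,k)$ with $u\in N$ and $0\le k<D$ a *station*. Assign each pivot to the station formed by the tail of its entering dart and the label of that tail. The count of a pivot will mean the count of this tail. Thus the pivots at a station have counts $0,1,2,\dots$, all less than $m$ by Lemma 2(c).

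Let $E(\sigma)$ be the first index $i$ with $d_i(u)>k$, or $K+1$ if there is none. If pivot $i$ is the pivot of count $c$ at $\sigma$, put $\omega_\sigma(c)=E(\sigma)-i$. This is a decreasing function of $c$ with values in $[1,K]$.

Next, list in order the pivots whose entering darts have a given head with a given label. Cut each list after every pivot whose entering dart goes on to flip. This divides the pivots into at most $nD+f$ *chains*. If $i<j$ are consecutive in a chain and $\sigma$ is the station of pivot $i$, then

$$E(\sigma)\le j. \tag{3}$$

Indeed, let $(u,v)$ enter on pivot $i$, and suppose that $d_j(u)=d_i(u)$. Its arc has not flipped, so it is still basic. Hence $u$ lies in $Z_j$ together with $v$ and has a smaller label, which is impossible.

Partition the nonnegative integers into consecutive *blocks*, where the block starting at $b$ has $1+\lfloor b/(2\lambda)\rfloor$ elements. The first block is $\{0\}$, and only $O(\lambda\log m)$ blocks meet $[0,m)$. A pivot at $\sigma$ whose count $c$ lies in the block starting at $b$ is *steady* if

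$$b\ge1\quad\text{and}\quad \omega_\sigma(b-1)\le 2\,\omega_\sigma(c).$$

We bound the two kinds of pivots separately.

*Unsteady pivots.* Consider a station $\sigma$ with $C$ pivots. Across every block other than $\{0\}$ that contains an unsteady pivot of $\sigma$, the function $\omega_\sigma$ falls by a factor greater than 2. So at most $\lambda$ blocks, including $\{0\}$, contain such pivots. Each has at most $1+C/(2\lambda)$ elements, and therefore $\sigma$ has at most $\lambda+C/2$ unsteady pivots. Altogether there are at most $nD\lambda+K/2$.

*Steady pivots.* Fix a chain and a block starting at $b\ge1$. Let $i_1<i_2<\cdots$ be the pivots of the chain whose counts lie in the block, and let $\sigma_1,\sigma_2,\dots$ be their stations. Put $y_q=E(\sigma_q)-i_1$. By (3), $E(\sigma_{q-1})\le i_q<E(\sigma_q)$, so $1\le y_1<y_2<\cdots\le K$.

Let $q\ge2$. By Lemma 1(b), the dart entering on pivot $i_q$ was already eligible on pivot $i_1$, and its tail had the same label. By the tie-breaking rule, that tail had count at least $b$ at the time. Hence the pivot of count $b-1$ at $\sigma_q$ preceded $i_1$. If $i_q$ is steady, it follows that

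$$y_q<\omega_{\sigma_q}(b-1)\le 2\,(E(\sigma_q)-i_q)\le 2\,(y_q-y_{q-1}),$$

that is, $y_q>2y_{q-1}$. So each chain has at most $\lambda$ steady pivots in each block.

Combining the two bounds gives $K\le nD\lambda+K/2+O((nD+f)\lambda^2\log m)$, and the lemma follows. $\square$

Doubling the weights limits the number of flips. The next lemma also shows that large weights can arise only when the flow value grows. A phase *with limit $D$* is one that continues for as long as $d(t)\le D$.

**Lemma 4.** *Suppose that a weighted phase with limit $D$ increases the flow value by $\Delta$ and ends with the flow $x$.*

(a) *Each arc flips at most $1+\log_2D$ times.*

(b) *Let $x^*$ be a maximum flow. Take any collection of paths from the decomposition of $x^*-x$ that lie in the final graph $H$. If their total value is $\Phi$ and each has at most $\nu$ darts of positive length, then $(D-\nu)\Phi\le D\Delta$.*

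**Proof.** An entering arc has weight at most $D$, which gives (a).

A flip of an arc $e$ of weight $w$ adds $wc_e$ to $\sum_e(w_e-1)c_e$. By Lemma 2(a), the pivots whose paths used the dart of $e$ between its entry and this flip sent a total of $c_e$, and the dart was fresh on all of them. Charge each such pivot $w$ times the amount $\delta$ that it sent. By Lemma 2(b), no pivot is charged more than $D\delta$ in all. Therefore

$$\sum_e (w_e-1)c_e\le D\Delta. \tag{4}$$

At the end of the phase every $s$–$t$ path in $H$ has length greater than $D$. A path in the collection has length at most $\nu$ plus the sum of $w_e-1$ over its arcs. Multiplying by the path values and adding, we obtain

$$D\Phi\le\nu\Phi+\sum_e(w_e-1)\,|x^*_e-x_e|\le\nu\Phi+D\Delta. \qquad\square$$

## 5. An algorithm that does not inspect the capacities

**Algorithm 1.**

*Step 0.* Start from any feasible basis.

*Step 1.* If there is no candidate, stop.

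*Step 2.* Perform a weighted phase with limit $2n$ in which all arcs are admitted. Go to Step 1.

The labels, weights and counts are determined by the sequence of bases. Capacities and flow values are therefore used only in carrying out a pivot, never in choosing the entering arc.

**Theorem 1.** *For a network as in Section 2, Algorithm 1 reaches an optimal basis in*

$$O\big((n^2+m\log n)\log^3 n\,\log(n\rho)\big)=O\big(n^2\log^4 n\,\log(n\rho)\big)$$

*pivots.*

**Proof.** By Lemmas 3 and 4(a), a phase has $O((n^2+m\log n)\log^3n)$ pivots.

Since all arcs are admitted, $H$ contains every dart of positive residual capacity. We may thus apply Lemma 4(b) to all paths of the decomposition, with $D=2n$ and $\nu=n-1$. It shows that the gap at the end of a phase is at most $2\Delta$, and hence at most two thirds of the gap at its start.

The initial gap is at most $m\max_e c_e$. After $O(\log(n\rho))$ phases the gap is therefore less than $\min_e c_e$. By Property 1 and Lemma 2(a), no arc can flip in the next phase. Its weights remain 1, so $d(t)\le n-1$ as long as there is a candidate. That phase ends with an optimal basis. $\square$

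## 6. A strongly polynomial algorithm

To remove the dependence on $\rho$, we work through the capacities in *stages*, each of which passes more than $n$ arcs. Arcs that are still too small to matter are not admitted. Arcs that have become redundant are *retired* and never admitted again. Let $\kappa=\lceil\log_{5/4}(16m^5)\rceil$.

**Algorithm 2.**

*Step 0.* Start from any feasible basis, with no arc retired. Set $j=1$.

*Step 1.* Set $g_j=m\beta(x)$. If at most $n$ arcs have capacity at most $g_j$, go to Step 4. Otherwise let $b_j$ be the $(n+1)$st largest of these capacities, counted with multiplicity, and set $\tau_j=b_j/(16m^4)$. Form the graph of darts with residual capacity at least $2g_j$. Retire every arc of capacity at most $g_j$ whose ends lie in the same strong component of this graph.

*Step 2.* Perform an unweighted phase that admits the unretired arcs with $c_e>b_j$. Continue it for as long as $\beta(x)>2mb_j$.

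*Step 3.* Set $D=2$. While $\beta(x)>2m\tau_j$, perform $\kappa$ weighted phases with limit $D$ that admit the unretired arcs with $c_e>\tau_j$, and then double $D$. Afterwards increase $j$ by 1 and go to Step 1.

*Step 4.* Perform an unweighted phase that admits all unretired arcs. Continue it until there is no candidate.

*Stage $j$* consists of the $j$th execution of Steps 1–3. By (1), the gap is at most $g_j$ from the start of stage $j$ onwards. A retired arc that is basic remains so until it leaves on an ordinary pivot.

**Lemma 5.** *A candidate whose arc has the largest capacity among all candidates is not retired.*

**Proof.** Suppose that the arc of a candidate $(u,v)$ was retired in stage $i$. Its capacity is at most $g_i$. At that time there was a path from $u$ to $v$ with all residual capacities at least $2g_i$, and by Property 1 they are still positive. Some dart of this path leads from $S$ to $Z$. It is a candidate, and its arc has capacity at least $2g_i>g_i$. $\square$

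Since $\beta(x)$ is at most the largest capacity of a candidate, the phases in Steps 2 and 4 always have an admitted candidate when they need one. They are finite by Lemma 2(c).

Call a maximum flow a *completion* of the current basis if it can be reached by further pivots on which no currently retired arc enters. A completion always exists, because we could execute Step 4 at once.

**Lemma 6.** *Consider stage $j$.*

(a) *Let $x$ be the flow just before a pivot of Step 2, and let $x^*$ be any completion. The decomposition of $x^*-x$ contains a path of value greater than $\tau_j$ that lies in $H$ and has at least $d(t)$ darts of positive length.*

(b) *Suppose that $\beta>2m\tau_j$ still holds after the $\kappa$ phases with limit $D$ in Step 3. Then one of these phases ends with a flow $x$ having the following property. For any completion $x^*$, the decomposition of $x^*-x$ contains a path of value greater than $\tau_j$ that lies in $H$ and has more than $D/2$ darts of positive length.*

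**Proof.** A completion agrees with $x$ on the retired nonbasic arcs. Hence a path of the decomposition lies in $H$ provided that its value exceeds the current threshold for admission, which is $b_j$ in Step 2 and $\tau_j$ in Step 3.

(a) The gap exceeds $2mb_j$, so some path has value greater than $b_j$. It lies in $H$, where all lengths are 0 or 1.

(b) When Step 3 begins, the gap is at most $2m^2b_j=16m^5\cdot 2m\tau_j$. After the $\kappa$ phases it still exceeds $2m\tau_j$. By the choice of $\kappa$, one of them increases the flow value by some $\Delta<\gamma/4$, where $\gamma>2m\tau_j$ is the gap at the end of that phase.

The paths of value greater than $\gamma/(2m)$ lie in $H$ and have total value $\Phi\ge\gamma/2$. Let $\nu$ be the largest number of darts of positive length on any of them. Lemma 4(b) gives $(D-\nu)\Phi\le D\Delta<D\Phi/2$, so $\nu>D/2$. $\square$

A simple path has fewer than $n$ darts. Hence Step 3 terminates, and every limit that it uses is less than $4n$. Its stopping condition gives

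$$g_{j+1}\le \frac{b_j}{8m^2},\qquad\text{and so}\qquad g_{j+2}\le\frac{b_j}{64m^4}=\frac{\tau_j}{4}. \tag{5}$$

The intervals $[b_j,g_j]$ are therefore disjoint, and each contains the capacities of more than $n$ arcs. Moreover each $b_j$ is a capacity, and $b_{j+1}\le b_j/n$. The number $p$ of stages thus satisfies

$$p\le\min\{m/n,\ 1+\log_n\rho\}. \tag{6}$$

In particular, the algorithm terminates with an optimal basis.

From now on let $x^*$ be its final flow, which is a completion of every basis visited. Put $I_j=(\tau_j,g_j]$, and let $k_j$ be the number of arcs with capacity in $I_j$. By (5), no number lies in more than two of the intervals $I_j$. Consequently $\sum_jk_j\le2m$.

**Definition 4.** A *witness* for stage $j$ is a simple $s$–$t$ path all of whose darts $a$ satisfy $r^*(\bar a)>\tau_j$. A dart $a$ of a witness is *marked* if $r^*(\bar a)\le g_j$ and its arc is still unretired after Step 1 of stage $j$. Let $L_j$ be the largest number of marked darts on a witness, or 0 if there is no witness.

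**Lemma 7.** *Stage $j$ has $O\big((n(L_j+1)+k_j\log^2n)\log^4n\big)$ pivots.*

**Proof.** The paths supplied by Lemma 6 are witnesses, by Property 2. Their darts of positive length are marked. Indeed, such a dart $a$ belongs to an admitted arc and was open at some moment of the current phase. At that moment $r(\bar a)=0$, so $r^*(\bar a)\le g_j$ by Property 1. Property 1 also shows that only arcs of capacity at most $g_j$ can flip during the stage.

By Lemma 6(a), $d(t)\le L_j$ on every pivot of Step 2. At most $n$ arcs have capacity in $(b_j,g_j]$, and each flips at most $L_j$ times by Lemma 2(c). By Lemma 3, Step 2 has $O(nL_j\log^3n)$ pivots.

By Lemma 6(b), the last limit used in Step 3 is at most $4L_j+2$. Step 3 uses $O(\log n)$ limits, whose sum is $O(L_j+1)$, and it performs $\kappa=O(\log n)$ phases with each. Every phase has $O(k_j\log n)$ flips by Lemma 4(a). Summing the bound of Lemma 3 over these phases completes the proof. $\square$

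Each $L_j$ may be close to $n$. The main point is that this cannot happen in many stages.

**Lemma 8.** $\displaystyle\sum_{j=1}^pL_j=O\big(n\log n+n\sqrt{p\log n}\big)$.

**Proof.** For each stage with $L_j>0$, fix a witness $P_j$ with $L_j$ marked darts. For $1\le j\le p$, let $\Gamma_j$ be the graph on $N$ formed by the darts with $r^*>\tau_j$. Let $\Gamma_{-1}$ and $\Gamma_0$ have no darts. These graphs increase with $j$, and the reversal of $P_j$ is a path in $\Gamma_j$. In this proof, components are strong components.

Let $a$ be a marked dart of $P_j$, and let $e$ be its arc. Then $r^*(\bar a)\in I_j$. We distinguish three cases.

*Case 1: $0<x^*_e<c_e$.* The arc $e$ belongs to the final forest. This forest has fewer than $2n$ darts, and each can be marked in at most two stages. So Case 1 occurs at most $4n$ times in all.

In the remaining cases $c_e=r^*(\bar a)\in I_j$. By (5) and Property 1, every dart of $\Gamma_{j-2}$ had residual capacity at least $3g_j$ at the start of stage $j$. Since $c_e\le g_j$ and $e$ was not retired, *the ends of $e$ lie in different components of $\Gamma_{j-2}$.*

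*Case 2: $e$ is at a bound in $x^*$, and its ends lie in the same component of $\Gamma_j$.* For at least one end of $e$, the component in $\Gamma_j$ is at least twice as large as the component in $\Gamma_{j-2}$. Charge $a$ to such an end. A node can be charged in at most $\log_2n$ stages of each parity, and at most twice in a stage because $P_j$ is simple. So Case 2 occurs at most $4n\log_2n$ times.

*Case 3: $e$ is at a bound in $x^*$, and its ends lie in different components of $\Gamma_j$.* Let $q_j$ be the number of such marked darts on $P_j$.

We construct one ordering of $N$ that serves for all stages. Order the components of $\Gamma_p$ topologically. Within each of them, order the components of $\Gamma_{p-1}$ topologically, and continue down to the single nodes of $\Gamma_0$. Every component of every $\Gamma_j$ is then an interval of the ordering. Furthermore, every dart of $\Gamma_j$ that joins two of its components points forward. To see this, take the largest $i\ge j$ for which its ends lie in different components of $\Gamma_i$. The dart belongs to $\Gamma_i$, and those two components were placed in topological order.

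Let the *span* of an arc be the distance between its ends in this ordering. The reversal of $P_j$ visits components of $\Gamma_j$ in increasing order. Among its darts that join different components, the first, third, fifth, and so on cover disjoint intervals, as do the second, fourth, sixth, and so on. Their spans therefore add up to at most $2n$. By the Cauchy–Schwarz inequality,

$$q_j^2\le 2n\sum\frac1{\operatorname{span}(e)},$$

where the sum is over the $q_j$ arcs of $P_j$ that fall under Case 3.

An arc falls under Case 3 in at most two stages, since its capacity must lie in $I_j$. As $G$ has no parallel arcs, at most $2n$ arcs have any given span. Hence

$$\sum_jq_j^2\le 2n\cdot2\cdot\sum_{k=1}^{n-1}\frac{2n}{k}\le 8n^2(1+\ln n).$$

A second application of the Cauchy–Schwarz inequality gives $\sum_jq_j=O(n\sqrt{p\log n})$. Adding the three cases proves the lemma. $\square$

**Theorem 2.** *For a network as in Section 2, Algorithm 2 reaches an optimal basis in $O(n^2\sqrt{\mu}\,\log^6n)$ pivots, where $\mu=1+\min\{m/n,\ \log_n\rho\}$. In particular, it takes $O(n^{3/2}m^{1/2}\log^6n)$ pivots whatever the capacities are.*

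**Proof.** In Step 4 at most $n$ arcs have capacity no greater than the gap. Only these can flip, each at most $n-1$ times. By Lemma 3 this step has $O(n^2\log^3n)$ pivots.

By Lemmas 7 and 8 and the inequality $\sum_jk_j\le2m$, the stages together have

$$O\Big(\big(n^2\log n+n^2\sqrt{p\log n}+np+m\log^2n\big)\log^4n\Big)$$

pivots. The first assertion follows from (6) and $m<n^2$. The second follows because $m\ge n-1$ implies $\mu=O(m/n)$. $\square$

## 7. Concluding observations

When $\rho$ is polynomial in $n$, both theorems are best possible as functions of $n$, apart from logarithmic factors. Let $n=2k+2$ and take two sets of $k$ nodes. Join $s$ to each node of the first set, and each node of the second set to $t$, by an arc of capacity $k$. Join every node of the first set to every node of the second by an arc of capacity 1. The maximum flow saturates all $k^2$ unit arcs. If we start from the zero flow, at most $2k$ of them are basic, and each of the others must enter. Every pivot rule therefore needs at least $k^2-2k$ pivots.

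For sparse networks one should use a single unweighted phase with all arcs admitted, which takes fewer than $nm$ pivots. Choosing between this and Algorithm 2 according to $n$ and $m$ gives a rule with

$$O\big(\min\{nm,\ n^{3/2}m^{1/2}\log^6n\}\big)$$

pivots. This is $o(nm)$ whenever $m/(n\log^{12}n)\to\infty$.

Each pivot of either algorithm can be selected and performed in $O(m\log n)$ operations, using one shortest path computation and at most one bottleneck path computation. The flows that occur are signed sums of capacities, and the thresholds are such sums scaled by constants and fixed powers of $m$. Algorithm 2 is therefore strongly polynomial. This direct implementation does not improve on the $O(nm\log n)$ running time of [7].

We leave open whether the factor $\sqrt\mu$ can be removed from Theorem 2. We also do not know whether a rule that never inspects the capacities can take $O(n^{2-\varepsilon})$ pivots, for some $\varepsilon>0$, when $m=O(n)$ and $\rho$ is polynomial in $n$.
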